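# Semi-Supervised Inference for the Mean with More Covariates than Labels: Dense Selection Bias under Decaying Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose outcomes are recorded for about $n$ selectively chosen members of a cohort of size $N$. Standard inference on their mean requires learning the propensity score (PS) or the outcome regression. We study a setting where neither can be learned. The PS is logistic in $p\ge n$ covariates with no sparsity, the outcome regression is unrestricted, and the covariates have an unknown smooth distribution that need not be close to Gaussian. We prove that the mean is estimable at rate $n^{-1/2}$ for every bounded ratio $p/n$, however large, when $N$ exceeds $p$ by an arbitrarily small polynomial factor. Under the classical overlap condition, the same conclusion is false. For larger cohorts we also determine the minimax risk when $p/n$ diverges, and show that consistency is possible exactly when $p=n^{1+o(1)}$. A linear outcome model extends this range to $p=o(n^2)$.

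## 1 Introduction

In semi-supervised (SS) inference one observes $N$ independent copies of $(R,RY,X)$, where $X\in\mathbb R^p$ is a covariate vector, $Y$ is an outcome, and $R\in\{0,1\}$ records whether $Y$ was measured. Labels are missing at random (MAR) if $R\perp Y\mid X$. Write
$$\pi(x):=\mathbb P(R=1\mid X=x),\qquad \bar\pi:=\mathbb P(R=1),\qquad n:=N\bar\pi .$$
The law may depend on $N$, and *decaying overlap* means $\bar\pi\to0$. The target is $\theta_0:=\mathbb E(Y)$.

Zhang, Chakrabortty and Bradic [1] developed doubly robust inference for this setting. Under their offset logistic PS model with sub-Gaussian covariates, the effective sample size is of order $n$. Their $\sqrt n$-inference allows a misspecified outcome model when $p$ is fixed. In high dimensions both models must be correct, with sparsities satisfying $s_ms_\pi\log^2p=o(n)$.

These conditions involve only the number of labels. They leave open whether unlabeled data can make a harder selection problem solvable. We examine this in the range $n\le p\ll N$, which exists only under decaying overlap.

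**The difficulty.** In this range a dense PS cannot be estimated consistently, so the terms of a bias expansion around a fitted PS do not shrink. The covariate density cannot be estimated either, since $N$ is only polynomial in $p$.

### 1.1 Related Literature

Efficiency and robustness under decaying overlap are studied further in [2, 3, 4]. With a known PS, no outcome model is needed [5]. Wang and Shah [6] retain this property for a sparse logistic PS, and Gu [7] treats black-box PS learners. Higher-order influence functions [8] and iterated bias correction [9] tolerate slow nuisance rates. These approaches all work where some nuisance parameter can be learned.

For $p\asymp n$, the doubly robust estimator is analyzed under Gaussian designs in [10]. The closest works are Celentano and Wainwright [11] and Chen, Liu and Mukherjee [12], who allow $p>n$ without sparsity. The former obtain consistency and the latter $\sqrt n$-rates. Both use a parametric outcome model and a Gaussian design, or one with nearly Gaussian projections, whose covariance is known or estimable. We need neither an outcome model nor approximate Gaussianity.

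Several of our tools have precedents.

- Density scores identify index coefficients in Stoker [13].
- Weights defined by a program that an oracle solution makes feasible appear in [14, 15].
- Stefanski [16] removes Gaussian noise bias with imaginary noise.
- The weights in Section 4.2 are truncated Poisson estimators [17].
- Our lower bounds use polynomial duality [18], hidden directions [19], and hypercontractivity in the spirit of [20]. The cost of an unknown covariance when $p>N$ is known for explained variance [21, 22].

### 1.2 Our Contributions

**Root-$n$ inference at every ratio $p/n$.** We construct an estimator with mean squared error $O(1/n)$, and a confidence interval (Theorem 3.3 and Corollary 3.4). It uses a complex-valued estimate of the PS coefficient. This estimate is inconsistent, yet it gives $\sqrt n$-consistent plug-in estimates of bounded analytic functionals (Theorem 3.2).

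**Necessity of the unlabeled data.** If $p$ exceeds a constant multiple of $N$, the minimax risk is at least of order $N^{-2/3}$ (Theorem 4.1). So our main result fails under classical overlap.

**The minimax risk in larger dimensions.** For sufficiently large cohorts, the effective sample size is $ne^{-\Theta(p/n)}$ when $p/n$ grows slowly. The risk is $n^{-\min(1,1/a)+o(1)}$ when $p=n(\log n)^a$ (Theorem 4.2). With a linear outcome model it is of order $p/n^2$ (Theorem 4.3).

### 1.3 Organization

Section 2 states the model. Section 3 constructs the estimator, Section 4 gives the minimax theory, and Section 5 discusses limitations. Proofs are in Appendix A.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert space norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The transpose $z^T$ involves no conjugation, and $z^*$ is the conjugate transpose. A vector $V$ is $K$-sub-Gaussian if $\mathbb E\exp\{(u^TV)^2/K^2\}\le2$ for all real unit vectors $u$. Put
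$$\mathbb E_1:=\mathbb E(\cdot\mid R=1),\qquad \pi_i:=\pi(X_i),\qquad \exp_k(t):=\sum_{l\le k}t^l/l!.$$
Constants $c,C>0$ depend only on the quantities declared fixed. All statements are for sufficiently large $n$.

## 2 Problem setup

Fix $K\ge10$. We take $p\ge n$, since smaller dimensions can be padded with independent Gaussian covariates.

**Assumption 2.1 (MAR labeling with an offset logistic PS).** We have $Y\in[0,1]$, $R\perp Y\mid X$, $\bar\pi\le1/2$, and
$$\frac{\pi(x)}{1-\pi(x)}=\bar\pi\,\alpha_0e^{\gamma_0^Tx},\qquad |\gamma_0|\le K,\quad K^{-1}\le\alpha_0\le K.$$

**Assumption 2.2 (Design).** The vector $X$ has a positive $C^1$ density $f$, with score $s:=-\nabla\log f$. Both $X$ and $s(X)$ are $K$-sub-Gaussian.

**Example 2.1.** If $-\nabla^2\log f\preceq\Lambda I$, then $f(x-u)\ge f(x)\exp\{u^Ts(x)-\Lambda|u|^2/2\}$. Integrating shows that $s(X)$ is sub-Gaussian. So Assumption 2.2 covers $X=X'+\tau Z$, where $X'$ is *any* sub-Gaussian vector, $Z$ is independent standard normal, and $\tau>0$ is fixed. The coordinates may be strongly dependent, and projections may be skewed or multimodal.

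Let $\mathcal P$ be the set of laws satisfying both assumptions for given $(N,n,p)$. The minimax risk is
$$\mathfrak M:=\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E(\hat\theta-\theta_0)^2 .$$
We treat $\bar\pi$ as known (see Remark 3.1). Only the upper bounds use the next condition.

**Assumption 2.3 (Decaying overlap).** For a fixed $\epsilon\in(0,1/4]$, $\;pn^\epsilon\le N\le n^{1/\epsilon}$.

**Identification.** For $z\in\mathbb C^p$ let $A_Y(z):=\mathbb E_1(Ye^{-z^TX})$ and $A_1(z):=\mathbb E_1(e^{-z^TX})$. These functions are entire and bounded in modulus by $Ce^{C|z|^2}$, with $C=C(K)$. Assumption 2.1 gives
$$A_1(\gamma_0)=\alpha_0(1-\bar\pi),\qquad \theta_0=\mathbb E(RY)+(1-\bar\pi)\frac{A_Y(\gamma_0)}{A_1(\gamma_0)}.\tag{2.1}$$

## 3 Semi-supervised inference under a dense PS

In this section $p\le\kappa n$, where $\kappa\ge1$ is fixed but arbitrary.

### 3.1 Features from the unlabeled data

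Integration by parts gives $\mathbb E[e^{z^TX}\{s(X)-z\}]=0$. Thus the labeled average of $s(X)$ is nearly unbiased for $\gamma_0$. We cannot learn $s$, but we only need vectors that obey this identity on the observed cohort.

Let $L:=(\epsilon/20)\log n$. For a block $\mathcal I$ of $M\asymp N$ units, impose two constraints on vectors $s_i\in\mathbb R^p$, $i\in\mathcal I$.

- **(S1)** For every nonempty $I\subseteq\mathcal I$,
$$\Big\|\sum_{i\in I}(s_is_i^T+X_iX_i^T)\Big\|\le24K^2\{p+|I|\log(eM/|I|)\}.$$
- **(S2)** For every $z\in\mathbb C^p$ with $|z|\le L$ and $\max_i|z^TX_i|\le L$,
$$\Big|\frac1M\sum_{i\in\mathcal I}e^{z^TX_i}(s_i-z)\Big|\le e^{2L}\sqrt{p/M}.$$

Both constraints are convex. Call the block *feasible* if they have a solution, and take the one minimizing $\sum|s_i|^2$. Otherwise set $s_i=0$.

**Lemma 3.1.** *Under Assumptions 2.2 and 2.3, a block is feasible with probability at least $1-3e^{-p}$.*

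The features depend only on the covariates. Given these, the $R_i$ remain independent Bernoulli$(\pi_i)$ variables, so the features never need to generalize to new points.

### 3.2 A complex-valued estimator of the PS coefficient

Let $\zeta=2e^{\mathrm i\phi}$, where $\phi$ has density proportional to $1+\cos\phi$ on the circle. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^k=0$ for $k\ge2$. Take bounded, independent, mean-zero vectors $V_i$ and independent copies $\zeta_i$ of $\zeta$. Expanding in one summand at a time gives
$$\mathbb E\,P\Big(w+\sum_i\zeta_iV_i\Big)=P(w)\quad\text{for every complex polynomial }P.\tag{3.1}$$
Such noise causes no bias, whatever its size.

Set $T:=2\lceil2/\epsilon\rceil$ and $D:=\lceil30\log n/\log\log n\rceil$. Form $T+1$ blocks of size $M:=\lfloor N/(T+1)\rfloor$, and put $n_0:=M\bar\pi$. For $w=(z,\alpha)\in\mathbb C^p\times\mathbb C$, define
$$\psi_i(w):=\frac1M\begin{pmatrix}\{R_i/\bar\pi-(1-R_i)\,\alpha\exp_D(z^TX_i)\}(s_i-z)\\[2pt] R_i\exp_D(-z^TX_i)/\bar\pi-(1-R_i)\,\alpha\end{pmatrix}.$$
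A feasible block updates $w$ to
$$w^+:=w+\sum_{i\in\mathcal I}\zeta_i\psi_i(w),\tag{3.2}$$
and an infeasible block gives $w^+:=0$. For a sufficiently large $C_1=C_1(K)$, put
$$\rho:=C_1\sqrt{\kappa T},\qquad \|w\|_\circ:=\max\{|z|/\rho,\ |\alpha|e^{-C_1\rho^2}\}.$$
Let $[w]:=w$ if $\|w\|_\circ\le1/2$, and $[w]:=0$ otherwise. Start from $\hat w_0=0$ and use block $t$ to compute $\hat w_t:=[\hat w_{t-1}^+]$. Let $\hat\gamma$ be the $z$-component of $\hat w_T$.

**Theorem 3.2.** *Under Assumptions 2.1–2.3 and $p\le\kappa n$, every holomorphic function $F$ on $\{z\in\mathbb C^p:|z|<2\rho\}$ with $|F|\le1$ satisfies*
$$\mathbb E|F(\hat\gamma)-F(\gamma_0)|^2\le C/n.$$

The proof rests on two properties of the update. At the true parameter the $\psi_i$ are centered, up to negligible truncation, so (3.1) applies. By (S2), two updates nearly erase the starting point on a ball of *any* fixed radius. The second property is what allows large $\kappa$, because the noise has size $\sqrt{p/n_0}$.

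### 3.3 The mean estimator

On the last block, put $\hat\omega_i:=\operatorname{Re}\exp(-\hat\gamma^TX_i)$. Let $\hat\vartheta$ be the projection of $\sum R_i\hat\omega_iY_i/\sum R_i\hat\omega_i$ onto $[0,1]$, with value $0$ if the denominator vanishes. Define
$$\hat\theta:=\frac1M\sum_i\{R_iY_i+(1-R_i)\hat\vartheta\}.\tag{3.3}$$

**Theorem 3.3.** *Under Assumption 2.3 and $p\le\kappa n$,*
$$\sup_{\mathcal P}\mathbb E(\hat\theta-\theta_0)^2\le C(K,\kappa,\epsilon)/n.$$

Chebyshev's inequality gives uniformly valid intervals of length $O(n^{-1/2})$. A data-driven interval costs an arbitrarily slowly growing factor.

**Corollary 3.4.** *Assume also that $\operatorname{Var}(Y\mid X)\ge1/K$. Compute $\hat\vartheta$ and (3.3) on $M'$ units of the last block, where $M'\bar\pi\to\infty$ and $M'=o(N)$. Then*
$$\frac{\hat\theta-\theta_0}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad \hat\sigma^2:=\frac{\sum R_i\hat\omega_i^2(Y_i-\hat\vartheta)^2}{(\sum R_i\hat\omega_i)^2}.$$

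**Remark 3.1 (Unknown labeling rate).** In (3.2), $\bar\pi$ may be replaced by a pilot estimate with relative error $O(n^{-1/4})$. This rescales $\alpha_0$ and adds $O(n^{-1/4})$ to the remainder in Lemma A.3.

**Remark 3.2 (Rare treatments).** If $R$ is an unconfounded treatment with bounded outcomes, then
$$\mathbb E\{Y(0)\mid R=1\}=\frac{\mathbb E\{(1-R)Ye^{\gamma_0^TX}\}}{\mathbb E\{(1-R)e^{\gamma_0^TX}\}}.$$
Theorem 3.2 applies to the numerator and the denominator. Hence the average treatment effect and the effect on the treated are also $\sqrt n$-estimable.

## 4 Minimax theory

### 4.1 The role of the unlabeled data

**Theorem 4.1.** *There are absolute constants $c,C_2>0$ such that $\mathfrak M\ge cN^{-2/3}$ whenever $p\ge C_2N$.*

For example, take $p=\lceil2C_2n\rceil$. With $N=2n$, no estimator converges faster than $n^{-1/3}$. Keeping $n$ and $p$ unchanged and enlarging the cohort to $N=n^{1.01}$ makes the rate $n^{-1/2}$ attainable.

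### 4.2 Diverging ratios $p/n$

Define
$$r(b):=\sup_{k\ge0}\ \frac{b^{k+1}}{k!}\min\Big\{1,\frac{(p/n)^k}{n}\Big\}.$$

**Theorem 4.2.** *For every $N\ge2n$, $\mathfrak M\ge r(c)$. If $pn^{1+\epsilon}\le N\le n^{1/\epsilon}$, then also $\mathfrak M\le r(C)$. In that range:*

*(a) if $(p/n)\log(p/n)\le\log n$, then $c\,e^{cp/n}/n\le\mathfrak M\le C\,e^{Cp/n}/n$;*

*(b) if $p\asymp n(\log n)^a$ with $a>0$, then $\mathfrak M=n^{-\min(1,1/a)+o(1)}$;*

*(c) $\mathfrak M\to0$ if and only if $\log p/\log n\to1$.*

### 4.3 Linear outcome models

**Theorem 4.3.** *Replace the condition $Y\in[0,1]$ by*
$$\mathbb E(Y\mid X)=\beta_0+\beta^TX,\qquad |\beta_0|+|\beta|\le K,\qquad \operatorname{Var}(Y\mid X)\le K.$$
*Under Assumption 2.3, the minimax risk over this class satisfies*
$$c\min\{1,p/n^2\}\le\mathfrak M_{\rm lin}\le C\{p/n^2+n^{\epsilon/5}p/N\}.$$
*In particular, consistent estimation is possible if and only if $p=o(n^2)$.*

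## 5 Discussion

A large unlabeled cohort allows selection bias to be removed at the parametric rate even when the selection mechanism cannot be learned.

The results are statistical rather than computational. Constraint (S2) is semi-infinite, and we do not know whether it can be solved in polynomial time. The constants are large, and we report no simulations. Purely discrete covariates are not covered. Three further questions remain open: the exact constant in the exponent of Theorem 4.2(a), the range $p\lesssim N\ll pn^\epsilon$, and whether Theorem 4.2 holds for smaller cohorts.

## Appendix A. Proofs of main results

We use the Efron–Stein inequality and the following published results.

**Talagrand's inequality in moment form** [23, Proposition 3.1]. For independent centered vectors with $|V_i|\le b$, and $q\ge2$,
$$\Big\|\sum V_i\Big\|_{L^q}\le C\Big\{\Big(\sum\mathbb E|V_i|^2\Big)^{1/2}+\sqrt q\,\Big\|\sum\mathbb EV_iV_i^*\Big\|^{1/2}+qb\Big\}.\tag{A.1}$$

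**Hypercontractivity** [24, Chapters 9–11]. A polynomial $P$ of degree $k$ in a standard normal variable satisfies $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$. For independent uniform $\sigma,\sigma'\in\{\pm1\}^p$ and $0\le t\le1$,
$$\mathbb E\Big[g(\sigma)g'(\sigma')\prod_j(1+t\sigma_j\sigma_j')\Big]\le\|g\|_{L^{1+t}}\|g'\|_{L^{1+t}}.\tag{A.2}$$

### A.1 Auxiliary lemmas

Let $\mathcal X$ denote the covariates of a block, and put $\|c\|_M^2:=M^{-1}\sum|c_i|^2$.

**Lemma A.1.** *On a feasible block, $|s_i|^2+|X_i|^2\le Cp$. Let each of $(a_i)$ and $(b_i)$ be either $(X_i)$ or $(s_i-z)$, with $|z|\le C$. Then for $c\in\mathbb C^M$,*
$$\Big|\frac1M\sum c_ia_i\Big|\le C\|c\|_M,\qquad \Big\|\frac1M\sum c_ia_ib_i^*\Big\|\le C\Big(\|c\|_M+\frac pM\|c\|_\infty\Big).$$

*Proof.* The first two claims follow from (S1) with singletons and with $I=\mathcal I$. By Cauchy–Schwarz, the last reduces to $c_1\ge\dots\ge c_M\ge0$ and $a_i=b_i\in\{s_i,X_i\}$. Summation by parts and (S1) bound $\|\sum c_ia_ia_i^T\|$ by $C\{pc_1+\sum_kc_k\log(eM/k)\}$. Now use $\sum_k\log^2(eM/k)\le CM$. ∎

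The remaining lemmas use the setting of Section 3. Put
$$\mathbb B:=\{\|w\|_\circ<1\},\quad Q:=\lceil2\log n\rceil,\quad q:=4Q,\quad\delta:=n^{-\epsilon/4},\quad\Theta(w):=1+(2\|w\|_\circ)^Q.$$
Note that $\Theta(w')\le C\Theta(w)$ if $|w-w'|\le1/Q$. Define
$$w_0:=(\gamma_0,\alpha_0),\qquad G(z,\alpha):=\big(\gamma_0,\ A_1(z)/(1-\bar\pi)\big).$$
By (2.1), $G(G(w))=w_0$ for all $w$. For large $C_1$ we have $\|G(w)\|_\circ\le1/10$ on $\mathbb B$.

**Lemma A.2.** *Let $H$ be a holomorphic map from $\mathbb B$ to a Hilbert space, with $\|H\|\le1$. Let $P$ be its Taylor polynomial at $0$ of degree $Q$ or $Q-1$. For all $w,w'$,*
$$\|P(w)\|\le2\Theta(w),\qquad\|P(w)-P(w')\|\le C\{\Theta(w)+\Theta(w')\}|w-w'|,$$
$$\|H([w])-P(w)\|\le C\{2^{-Q}+(2\|w\|_\circ)^Q\}.$$

*Proof.* By Cauchy's estimates, the homogeneous parts of $H$ satisfy $\|H_k(w)\|\le\|w\|_\circ^k$ and $\|\nabla H_k(w)v\|\le ek\|w\|_\circ^{k-1}\|v\|_\circ$. Sum these bounds, using $\|w\|_\circ^k\le2^{-k}\Theta(w)$ for $k\le Q$. For the last claim, sum the geometric tail if $\|w\|_\circ\le1/2$, and use the first claim otherwise. ∎

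**Lemma A.3 (One update).** *Fix $w\in\mathbb B$ and put $\xi:=\big(n_0^{-1}\sum\zeta_i(R_i-\pi_i)s_i,\ 0\big)$. There is an $\mathcal X$-measurable event $\mathcal E_w$ with $\mathbb P(\mathcal E_w^c)\le e^{-c\log^2n}$ on which, conditionally on $\mathcal X$:*

*(i) $\|w^+-G(w)-\xi\|_{L^q}\le C\delta$, and both $\|w^+\|_\circ$ and $\|G(w)+\xi\|_\circ$ have $L^q$ norm at most $1/5$;*

*(ii) $|\psi_i(w)|\le Cn^{-1/2}$, and $\Sigma_i:=\mathbb E(\psi_i\psi_i^*\mid\mathcal X)$ satisfies $\|\sum\Sigma_i\|\le C/n$.*

*Unconditionally:*

*(iii) $\mathbb E\|w^+\|_\circ^q\le4^{-q}$ and $\mathbb E\|\nabla_ww^+\|^4\le C$.*

*Proof.* Write $w=(z,\alpha)$ and set
$$\eta(x):=|\gamma_0^Tx|+|z^Tx|,\qquad d(x):=\sum_\pm|\exp_D(\pm z^Tx)-e^{\pm z^Tx}|.$$
Sub-Gaussianity gives $\|(z^TX)^k/k!\|_{L^a}\le(C\sqrt{a/k})^k$. Summing over $k>D$, and then over $k\le D$, yields
$$\|d(X)\|_{L^2}\le n^{-14},\qquad\big\|\max_i|\exp_D(\pm z^TX_i)|\big\|_{L^{4q}}\le M^{1/(4q)}(Cq/D)^D=n^{o(1)}.\tag{A.3}$$

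Let $\mathcal E_w$ be the event that the block is feasible, that $\max_i\eta(X_i)\le L$, and that the block averages of
$$\pi/\bar\pi,\qquad \pi e^{-z^Tx}/\bar\pi,\qquad e^{2\eta},\qquad d^2$$
are within $n^{-1/4}$ of their means. We have $\mathbb P(\eta(X)>L)\le Ce^{-cL^2}$, and the four functions are bounded by $Cn^{1/40}$ on $\{\eta\le L\}$. Hoeffding's inequality for their truncations, together with Lemma 3.1, gives the probability bound.

*(i)* Work on $\mathcal E_w$. The $z$-component of $\mathbb E(w^+-w\mid\mathcal X)$ is
$$(\gamma_0-z)\frac1M\sum\frac{\pi_i}{\bar\pi}+\frac1M\sum\frac{\pi_i}{\bar\pi}(s_i-\gamma_0)-\frac\alpha M\sum(1-\pi_i)\exp_D(z^TX_i)(s_i-z).$$
In the last two sums, replace $\pi_i/\bar\pi$ by $\alpha_0e^{\gamma_0^TX_i}$ and $(1-\pi_i)\exp_D(z^TX_i)$ by $e^{z^TX_i}$. By Lemma A.1 this costs $C(\bar\pi e^{2L}+n^{-1/8})\le C\delta$. The resulting terms are at most $C\delta$ by (S2). The $\alpha$-component is $A_1(z)-\alpha+O(\delta)$, by the definition of $\mathcal E_w$. Hence
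$$|\mathbb E(w^+\mid\mathcal X)-G(w)|\le C\delta.$$

The vector $w^+-w-\xi$ is a sum of conditionally independent terms of norm at most $Ce^L(\sqrt p/M+R_i/n_0)$. By (A.1), its centered $L^q$ norm is at most $Cqe^L(p/M+1/n_0)^{1/2}\le C\delta$. This proves the first claim.

For $\xi$, the first term in (A.1) is at most $C(K)\sqrt{p/n_0}\le C(K)\sqrt{\kappa T}$. The other two are $O(\sqrt{qe^L/n}+q/\sqrt n)=o(1)$. The second claim follows for large $C_1(K)$.

*(ii)* The bound on $|\psi_i|$ follows from Lemma A.1. The scalar multiplying $s_i-z$ in $\psi_i$ has conditional second moment at most $CM^{-2}(e^{\eta(X_i)}/\bar\pi+e^{2L})$. So by Lemma A.1, the $z$-block of $\sum\Sigma_i$ has norm at most $C/n_0+Ce^{2L}/M\le C/n$. The last diagonal entry is at most $CM^{-2}\sum e^{2\eta(X_i)}/\bar\pi\le C/n$.

*(iii)* Apply (S1) to the labeled units and Lemma A.1 to the remaining terms. On every block,
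$$|w^+|\le C\sqrt{\log n}\,\Big(1+\frac{\sum R_i}{n_0}\Big)\Big(1+\max_{i,\pm}|\exp_D(\pm z^TX_i)|\Big).$$
By (A.3), this has $L^{2q}$ norm $n^{o(1)}$. Therefore
$$\mathbb E\|w^+\|_\circ^q\le5^{-q}+e^{o(\log^2n)}\,\mathbb P(\mathcal E_w^c)^{1/2}\le4^{-q}.$$

For the derivative, put $c_i:=e^{|z^TX_i|}$. Lemma A.1 bounds $\partial z^+/\partial z$, $\partial z^+/\partial\alpha$ and $\partial\alpha^+/\partial\alpha$ in norm by
$$C\Big(1+\frac{\sum R_i}{n_0}+\|c\|_M+\frac pM\|c\|_\infty\Big).$$
This is bounded in $L^4$, since $\|c\|_\infty$ has $L^4$ norm $n^{o(1)}$. On feasible blocks, $-\partial\alpha^+/\partial z$ is the sum of the i.i.d. vectors $U_i:=n_0^{-1}\zeta_iR_i\exp_{D-1}(-z^TX_i)X_i$. They satisfy
$$\Big|\sum\mathbb EU_i\Big|\le C,\qquad\sum\mathbb E|U_i|^2\le Cp/n_0,\qquad\sum\mathbb E|U_i|^4\le Cp^2/n_0^3,$$
so their sum is bounded in $L^4$. ∎

Let $F:\mathbb B\to\mathbb H$ be holomorphic with values in a Hilbert space, and let $P$ be its Taylor polynomial of degree $Q$. Define
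$$\mathcal KF(w):=\mathbb E\{P(w^+)\mid\mathcal X\}.$$
This is a polynomial in $w$ with values in $L^2(\mathcal X;\mathbb H)$. The operator $\mathcal K$ is linear and fixes constants. Put $\|F\|_0:=\sup_{\mathbb B}\|F\|$ and $\|F\|_1:=\|F\|_0+\sup_{\mathbb B}\|\nabla F\|_{\rm HS}$.

**Lemma A.4.** *Uniformly over $w\in\mathbb B$:*

*(a) $\|\mathcal KF(w_0)-F(w_0)\|\le C\|F\|_0/n$;*

*(b) $\|\mathcal KF(w)-F(G(w))\|\le C\delta\|F\|_0$;*

*(c) $\|\mathcal KF\|_1\le C\|F\|_1$;*

*(d) $\mathbb E\|F([w^+])-\mathcal KF(w)\|_{\mathbb H}^2\le C\|F\|_1^2/n$.*

*Proof.* Normalize the relevant norm of $F$ to one. Lemma A.3(iii) gives $\|\Theta(w^+)\|_{L^4}\le2$. By Hölder's inequality, an event of probability at most $n^{-4}$ therefore contributes $O(1/n)$ to each $L^2$ norm below. Also $2^{-Q}\le1/n$.

*(a)* Let $\bar\psi_i:=\mathbb E\{\psi_i(w_0)\mid\mathcal X\}$. By Assumption 2.1, it would vanish if $\exp_D$ were replaced by $\exp$. Hence (A.3) gives $\mathbb E\sum|\bar\psi_i|\le C\sqrt p\,n^{-14}$. With probability at least $1-n^{-4}$, the block is feasible and $\sum|\bar\psi_i|\le1/n$. On that event, $w^+$ is within $2/n$ of $w':=w_0+\sum\zeta_i(\psi_i-\bar\psi_i)$. By (3.1), $\mathbb E\{P(w')\mid\mathcal X\}=P(w_0)$. Now apply Lemma A.2.

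*(b)* By (3.1), $\mathbb E\{P(G(w)+\xi)\mid\mathcal X\}=P(G(w))$. Apply Lemmas A.2 and A.3(i) on $\mathcal E_w$.

*(c)* We have $\nabla\mathcal KF(w)=\mathbb E\{\nabla P(w^+)\nabla_ww^+\mid\mathcal X\}$. Apply Lemma A.2 to $F$ and to $\nabla F$, the latter with the Hilbert–Schmidt norm. Conclude by Cauchy–Schwarz and Lemma A.3(iii).

*(d)* By Lemmas A.2 and A.3(iii), replacing $F([w^+])$ by $P(w^+)$ costs $O(1/n)$ in $L^2$. Work conditionally on $\mathcal X$, on $\mathcal E_w$. The vector $w^{(i)}:=w^+-\zeta_i\psi_i$ is independent of $(R_i,\zeta_i)$ and lies within $Cn^{-1/2}$ of $w^+$. By the Efron–Stein inequality, the variance of $P(w^+)$ is at most
$$\sum_i\mathbb E\|P(w^+)-P(w^{(i)})\|^2\le C\sum_i\mathbb E\|\nabla P(w^{(i)})\Sigma_i^{1/2}\|_{\rm HS}^2+C\sum_i\mathbb E|\psi_i|^4.$$
Here the Taylor remainder is controlled by Lemma A.2 for $\nabla F$. That lemma also gives $\|\nabla P(w^{(i)})-\nabla P(w^+)\|_{\rm HS}\le Cn^{-1/2}\Theta(w^+)$. The display is therefore at most
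$$C\Big\|\sum\Sigma_i\Big\|+\frac Cn\sum\operatorname{tr}\Sigma_i\le\frac Cn+\frac{Cp}{n^2}\le\frac Cn.\qquad∎$$

### A.2 Proofs of the main statements

**Proof of Lemma 3.1.** We show that $s_i=s(X_i)$ is a solution. For a unit vector $u$,
$$\mathbb P\Big\{\sum_{i\in I}(u^Ts_i)^2>K^2t\Big\}\le2^{|I|}e^{-t},$$
and the same holds for $X_i$. Take $t=3p+3|I|\log(eM/|I|)$. A union bound over $I$ and a $1/2$-net of size $5^p$ proves (S1) with probability at least $1-2e^{-p}$.

Let $\chi$ be a smooth cutoff on $\mathbb C$ with bounded derivatives, equal to $1$ on $|t|\le L$ and to $0$ on $|t|\ge L+1$. Put $h_z(x):=e^{z^Tx}\chi(z^Tx)$ and
$$V_i(z):=h_z(X_i)s(X_i)-\nabla h_z(X_i).$$
Integration by parts gives $\mathbb EV_i(z)=0$. For $|z|\le L$, the real and imaginary parts of $V_i(z)$ are $CLe^L$-sub-Gaussian. Under (S1), $V_i$ is $n^C$-Lipschitz in $z$. A union bound over a net of cardinality $e^{Cp\log n}$ gives
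$$\sup_{|z|\le L}\Big|\frac1M\sum V_i(z)\Big|\le CLe^L\sqrt{p\log n/M}\le e^{2L}\sqrt{p/M},$$
outside a further event of probability $e^{-p}$. When $|z^TX_i|\le L$, we have $V_i(z)=e^{z^TX_i}(s_i-z)$. This proves (S2). ∎

**Proof of Theorem 3.2.** Regard $F$ as a function $F_T$ of $w$. Cauchy's estimate gives $\|F_T\|_1\le C$. Let $\mathcal K_t$ be the operator of block $t$, and put $F_{t-1}:=\mathcal K_tF_t$. Then $F_t$ takes values in the $L^2$ space of the covariates of blocks $t+1,\dots,T$, and these covariates are independent of $\hat w_t$. Lemma A.4(c,d) gives
$$\|F(\hat\gamma)-F_0(0)\|_{L^2}\le\sum_{t=1}^T\|F_t(\hat w_t)-F_{t-1}(\hat w_{t-1})\|_{L^2}\le Cn^{-1/2}.$$

Let $o_t:=\|F_t-F_t(w_0)\|_0$. Lemma A.4(b), applied after subtracting a constant, gives
$$\|F_{t-1}(w)-F_t(G(w))\|\le C\delta\,o_t.$$
In particular $o_{t-1}\le Co_t$. Using this inequality twice, with $G\circ G\equiv w_0$, yields $o_{t-2}\le C\delta\,o_t$. Hence $o_0\le C\delta^{T/2}\le Cn^{-1/2}$. Finally, Lemma A.4(a) gives $\|F_0(w_0)-F(\gamma_0)\|\le C/n$. The three bounds prove the theorem. ∎

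**Proof of Theorem 3.3.** Let $\hat A_Y:=n_0^{-1}\sum R_i\hat\omega_iY_i$, and define $\hat A_1$ likewise. Given $\hat\gamma$, the mean of $\hat A_Y$ is $\operatorname{Re}A_Y(\hat\gamma)$. Its variance is at most $C/n$, because $|\hat\gamma|\le\rho$. Theorem 3.2 gives $\mathbb E\{\hat A_Y-A_Y(\gamma_0)\}^2\le C/n$, and the same for $\hat A_1$.

Put $\vartheta:=A_Y(\gamma_0)/A_1(\gamma_0)\in[0,1]$. Since $A_1(\gamma_0)\ge1/(2K)$,
$$|\hat\vartheta-\vartheta|\le C\{|\hat A_Y-A_Y(\gamma_0)|+|\hat A_1-A_1(\gamma_0)|\}.\tag{A.4}$$
The result follows from (2.1). ∎

**Proof of Corollary 3.4.** Put $n':=M'\bar\pi$ and condition on $\hat\gamma$. By Theorem 3.2, the i.i.d. sum $\sum R_i\hat\omega_i(Y_i-\vartheta)$ has mean $O_p(n'/\sqrt n)=o_p(\sqrt{n'})$. Its variance is at least $n'(\mathbb E_1\hat\omega)^2/K$, which exceeds $cn'$ with probability tending to one. The fourth moments of its terms sum to $O(n')$. Lyapunov's theorem gives normality. Chebyshev's inequality gives consistency of the numerator and denominator of $\hat\sigma^2$ after normalization. The remaining terms in (3.3) are $O_p(\bar\pi/\sqrt{n'})$, which is negligible. ∎

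**Proof of Theorem 4.1.** Let $d:=p-1$, $\lambda:=1/40$ and $k:=\lceil\log N/\{2\log(p/N)\}\rceil$. Let $u_0$ be the first coordinate vector, and let $U=[u_1,\dots,u_k]$ have columns in the remaining $d$ coordinates. Define
$$\Omega_U:=I+\lambda\sum_{j=0}^{k-1}(u_ju_{j+1}^T+u_{j+1}u_j^T).$$
If $\|U\|\le3$, then $\|\Omega_U-I\|\le1/2$. Let $J$ be the adjacency matrix of the path on $k$ vertices. Put $b:=(J+\lambda^{-1}I)^k\mathbf e_k$ and $v:=u_0+Ub$, so that $|b|\le42^k$.

Take independent $R\sim$ Bernoulli$(\bar\pi)$, $Z\sim\mathcal N(0,\Omega_U^{-1})$ and $\varepsilon\sim\mathcal N(0,1)$. Set
$$X:=Ru_0+Z,\qquad Y:=\mathbf 1\{a\,v^T(X-u_0)+\varepsilon>0\}.$$
This law is in $\mathcal P$, since $\gamma_0=\Omega_Uu_0$, $\alpha_0=e^{-1/2}/(1-\bar\pi)$ and $s(X)=\mathbb E(\Omega_UZ\mid X)$. We compare $a=0$ with $a=N^{-1/3}$. For large $C_2$, $a|v|\to0$. Since $v^Tu_0=1$, the two hypotheses have $\theta_0=1/2$ and $\theta_0\le1/2-cN^{-1/3}$.

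*The prior.* Under both hypotheses, give $U$ the density proportional to
$$\det(\Omega_U)^{-N/2}\exp(-d\|U\|_{\rm HS}^2/2)\,\mathbf 1\{\|U\|\le3\}.$$
Let $\mathbf Z=[\mathbf z,W]$ have rows $Z_i^T$, with first column $\mathbf z$. The data are a function of $(R_i)$, $\mathbf Z$ and $\mathbf Y:=a\mathbf Zv+\boldsymbol\varepsilon$. The first two have the same law under both hypotheses.

The covariance of a row of $W$ has norm at most $2$ and trace $d+O(k)$. A Gaussian quadratic form bound and a net argument give, with probability tending to one,
$$\|\Gamma-I\|\le C\sqrt{N/p}\le1/2,\qquad|\mathbf z|^2\le CN,\qquad\text{where }\Gamma:=WW^T/d.$$

On this event, the determinant in the prior cancels that in the likelihood. The posterior of $U$ given $\mathbf Z$ is thus a Gaussian law restricted to $\{\|U\|\le3\}$. Its precision is $dB$ and its mean is $-(\lambda/d)B^{-1}(\mathbf e_1\otimes W^T\mathbf z)$, where
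$$B:=I+\lambda J\otimes W^TW/d.$$
Its covariance is at most $(1.1/d)I$, and its mean has norm at most $C\sqrt{N/p}\le1/2$. The restriction therefore has probability $1-o(1)$. We drop it at a cost of $o(1)$ in total variation.

*The law of $\mathbf Y$ given $\mathbf Z$.* This law is now Gaussian. Its covariance is within $2a^242^{2k}$ of $I$ in operator norm. Its mean is $a\,g(\Gamma)\mathbf z$, where
$$g(x):=1-b^T(J-tI)^{-1}\mathbf e_1,\qquad t:=-1/(\lambda x).$$
Write $P(y):=(y+1/\lambda)^k$. The polynomial $\{P(y)-P(t)\}/(y-t)$ is monic of degree $k-1$, so its value at $J$ has $(k,1)$ entry equal to $1$. It follows that
$$g(x)=-P(t)\,\mathbf e_k^T(J-tI)^{-1}\mathbf e_1,\qquad |g(x)|\le(80|x-1|)^k\quad\text{for }|x-1|\le1/2.$$
The Kullback–Leibler divergence from $\mathcal N(0,I)$ is thus at most
$$C^k\{a^2N(N/p)^k+a^4N\}\le2C^kN^{-1/6}.$$
For large $C_2$ we have $C^k=O(N^{1/12})$, so this tends to zero. Le Cam's inequality for two mixtures completes the proof. ∎

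**Proof of Theorem 4.2.**

*Upper bound.* Use two blocks of size $M=\lfloor N/2\rfloor$, and put $n_0:=M\bar\pi$. Let $k$ be the largest integer with $k\le n$ and $(p/n)^k\le n$. From the first block, let $\hat\omega(x)$ be the sum of the coefficients of $t^0,\dots,t^k$ in
$$\prod_i(1-t\,s_i^Tx/n_0)^{R_i}.$$
Use $\hat\omega_i=\hat\omega(X_i)$ in (3.3) on the second block.

With probability $1-O(1/n)$, the first block is feasible, $\max|\gamma_0^TX_i|\le L$, and $M^{-1}\sum e^{2\gamma_0^TX_i}\le C$. Since the loss is bounded, we may work on this event, conditionally on $\mathcal X$.

Put $\lambda_i:=\bar\pi\alpha_0e^{\gamma_0^TX_i}$. The $R_i$ have the law of independent Poisson$(\lambda_i)$ counts conditioned to be at most one. The conditioning event has probability at least $\exp(-\sum\lambda_i^2/2)\ge c$, because $N\ge n^2$. So it suffices to bound the risk for Poisson counts.

Let $\mu:=n_0^{-1}\sum\lambda_is_i$ and $V:=n_0^{-2}\sum\lambda_is_is_i^T$. Lemma A.1 gives $|\mu|\le C$ and $\|V\|\le C/n$. By (S2) and $\mathbb E\alpha_0e^{\gamma_0^TX}=1+O(\bar\pi)$, the mean of $|\mu-\gamma_0|^2$ over our event is at most $C/n$. The Poisson generating function gives $\mathbb E\hat\omega(x)=\exp_k(-\mu^Tx)$ and
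$$\mathbb E\,\hat\omega(x)\hat\omega(x')=\sum_{l=0}^k\frac{(x^TVx')^l}{l!}\exp_{k-l}(-\mu^Tx)\exp_{k-l}(-\mu^Tx').\tag{A.5}$$

Sub-Gaussianity bounds the squared bias of $\hat A_Y$ by $C|\mu-\gamma_0|^2+C^{k+1}/(k+1)!$. It also gives $\mathbb E_1(|X|^{2l}e^{2|\mu^TX|})\le C^{l+1}p^l$ for $l\le p$. By (A.5), the variance due to the second block is at most
$$\frac{\mathbb E\,\mathbb E_1\hat\omega(X)^2}{n_0}\le\frac Cn\sum_{l\le k}\frac{(Cp/n)^l}{l!}.\tag{A.6}$$

Again by (A.5), the variance due to the first block is at most
$$\sum_{l=1}^k\frac{(C/n)^l}{l!}\,\|\mathbb E_1(g_lX^{\otimes l})\|_{\rm HS}^2,\qquad g_l:=Y\exp_{k-l}(-\mu^TX).$$
Apply $|\mathbb E_1(gX)|^2\le C\mathbb E_1g^2$ in one tensor index. This bounds each squared norm by $C\mathbb E_1(g_l^2|X|^{2l-2})\le C^lp^{l-1}$. So this variance also obeys the bound in (A.6). By (A.4) and the choice of $k$, the risk is at most $r(C)$.

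*Lower bound.* It suffices to bound $\mathfrak M$ below by each term of $r(c)$. The term $k=0$ follows by comparing two constant regressions. It dominates the terms with $k>\log n$ when $c\le1/e$. We may also assume $p\le n^{3/2}$. Otherwise we use only $\lfloor n^{3/2}\rfloor$ coordinates, where $k=3$ already gives a constant bound. So fix $1\le k\le\log n$.

*Step 1: the hypotheses.* Let $Z$ be standard normal, and let $H_l$ be the orthonormal Hermite polynomials. Then $e^{-Z-1/2}=\sum_l(-1)^lH_l(Z)/\sqrt{l!}$. Let $g$ be this function minus any polynomial of degree below $k$. We have $\|g\|_2\ge1/\sqrt{k!}$, and hypercontractivity gives $\|g\|_4\le C3^{k/2}\|g\|_2$. Hence
$$\|g\|_1\ge\|g\|_2^3/\|g\|_4^2\ge c^k/\sqrt{k!}.$$
By the Hahn–Banach theorem, there is $h:\mathbb R\to[-1,1]$ that is orthogonal under $\mathcal N(1,1)$ to all polynomials of degree below $k$, with
$$\mathbb Eh(Z)=\mathbb E\{h(Z+1)e^{-Z-1/2}\}\ge c^k/\sqrt{k!}.$$

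Draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$. Let $X\mid R\sim\mathcal N(Ru,I)$, and let $Y$ be binary with conditional mean $\{1+ah(u^TX)\}/2$. For $0\le a\le1$ these laws are in $\mathcal P$, and
$$\theta_0=1/2+a(1-\bar\pi)\mathbb Eh(Z)/2.$$
The unlabeled covariates carry no information. At a cost of $o(1)$ in total variation, we may replace the data by $n':=\lceil2n\rceil$ labeled pairs. By the chain rule, the Kullback–Leibler divergence of this mixture from the one with $a=0$ is at most
$$a^2\sum_i\mathbb E\bar h_i^2,\qquad\bar h_i:=\mathbb E\{h(u^TX_i)\mid X_1,\dots,X_{n'},Y_1,\dots,Y_{i-1}\}.$$

*Step 2: reduction to a posterior inner product.* Let $\nu$ be the posterior of $u$ given the same variables except $X_i$, and let $\bar u$ be its mean. Put
$$\varphi(t):=h(t)e^{t-1/2},\qquad\Phi(x):=\int\varphi(u^Tx)\,d\nu(u).$$
The predictive density of $X_i$ relative to $\mathcal N(0,I)$ is $\int e^{u^Tx-1/2}d\nu$, and $\bar h_i$ is $\Phi(X_i)$ divided by this density. By Jensen's inequality the density is at least $e^{\bar u^Tx-1/2}$. Therefore, with $Z_p\sim\mathcal N(0,I_p)$,
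$$\mathbb E(\bar h_i^2\mid\nu)\le e\,\mathbb E\Phi(Z_p-\bar u)^2=e\iint\sum_jc_j(u^T\bar u)\,c_j(u'^T\bar u)\,(u^Tu')^j\,d\nu\,d\nu .$$
Here $c_j(b)$ are the Hermite coefficients of $\varphi(\cdot-b)$, and $\sum_jc_j(b)^2\le C$ for $|b|\le1$. We have $c_l(0)=0$ for $l<k$. The Hermite translation formula gives, for $j<k$,
$$|c_j(b)|\le\sum_{l\ge k}|c_l(0)|\binom lj^{1/2}\frac{|b|^{l-j}}{\sqrt{(l-j)!}}\le C2^{j/2}|b|^{k-j}.$$
By Hölder's and Jensen's inequalities, $\mathbb E(\bar h_i^2\mid\nu)\le C^k\iint|u^Tu'|^k\,d\nu\,d\nu$.

*Step 3: bounding the inner product.* Take the reference law under which the covariates are $\mathcal N(0,I)$ and the outcomes are fair coins. The log-likelihood ratio of the conditioning variables at the true $u$ is at most $\sum_{j\ne i}(u^TX_j-1/2)+n'\log2$. It exceeds $3n'$ with probability at most $e^{-n'}$. The mixture likelihood ratio is below $e^{-n'}$ with probability at most $e^{-n'}$. So outside a set of expected $\nu$-mass $2e^{-n'}$, the density of $\nu$ relative to the prior is at most $e^{4n'}$.

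Let $\nu'$ be the restriction of $\nu$ to the complement of that set, and put $S:=p\,u^Tu'$. Apply (A.2) to the density of $\nu'$ and to its reflection. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\iint e^{t|S|}\,d\nu'\,d\nu'\le2\exp(8tn'+t^2p),\qquad0\le t\le1/2.$$
Taking $t=\sqrt{k/p}$ gives $\iint|S|^k\,d\nu'\,d\nu'\le C^k(n+\sqrt{kp})^k\le(Cn)^k$. Hence $\mathbb E\bar h_i^2\le(Cn/p)^k$.

With $a^2=c^k\min\{1,(p/n)^k/n\}$, the divergence is at most $1/8$. Le Cam's inequality gives $\mathfrak M\ge c^ka^2/k!$, as required.

*Consequences.* For (a), $r(C)\le Ce^{Cp/n}/n$, and the choice $k=\lfloor cp/n\rfloor$ gives the lower bound. For (b), apply Stirling's formula on either side of $k=\log n/\log(p/n)$. For (c), every fixed term of $r$ vanishes exactly when $p/n=n^{o(1)}$, and the terms are bounded by $C^{k+1}/k!$. ∎

**Proof of Theorem 4.3.** Here $\theta_0=y_1+\beta^T\Delta$, where $y_1:=\mathbb E_1Y$ and $\Delta:=\mathbb EX-\mathbb E_1X$. From three separate blocks of size $M=\lfloor N/3\rfloor$, with $n_0:=M\bar\pi$, compute
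$$\hat y_1:=\frac1{n_0}\sum R_iY_i,\qquad\hat\beta:=\frac1{n_0}\sum R_i(Y_i-\hat y_1)s_i,\qquad\hat\Delta:=\frac1M\sum\Big(1-\frac{R_i}{\bar\pi}\Big)X_i.$$
The estimator is $\hat y_1+\hat\beta^T\hat\Delta$. Truncate both it and $\hat y_1$ to fixed intervals containing their targets.

Let $\eta_i:=|\gamma_0^TX_i|+|\beta^TX_i|$. With probability $1-O(1/n)$, the second block is feasible, $\max\eta_i\le L$, and $M^{-1}\sum e^{6\eta_i}\le C$. Work on this event. Apply Cauchy's estimate to (S2) along $z=\gamma_0+t\beta$, $|t|\le1$:
$$\Big|\frac1M\sum e^{\gamma_0^TX_i}\{\beta^TX_i(s_i-\gamma_0)-\beta\}\Big|\le e^{2L}\sqrt{p/M}.$$
Together with (S2) and Lemma A.1, this shows that $\mathbb E(\hat\beta\mid\mathcal X,\hat y_1)$ equals
$$\frac1M\sum\alpha_0e^{\gamma_0^TX_i}\{\beta+\gamma_0(\beta_0+\beta^TX_i-\hat y_1)\}+O\big(e^{2L}\sqrt{p/M}+\bar\pi\big).$$
The average differs from $\beta$ by $O(\bar\pi+n^{-1/2})$ in $L^2$. Lemma A.1 bounds the conditional covariance of $\hat\beta$ by $CI/n$. The estimator $\hat\Delta$ is unbiased with covariance at most $CI/n$. The upper bound now follows from
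$$\hat\beta^T\hat\Delta-\beta^T\Delta=(\hat\beta-\beta)^T\Delta+\hat\beta^T(\hat\Delta-\Delta).$$

For the lower bound, draw $u$ as in the previous proof and take
$$X\mid R\sim\mathcal N(Rtu,I),\qquad Y\mid X\sim\mathcal N\big(tu^T(X-tu),\,1-t^2\big).$$
Then $\theta_0=-(1-\bar\pi)t^2$. Among labeled units, $Y\sim\mathcal N(0,1)$ and $X\mid Y\sim\mathcal N(t(1+Y)u,\ I-t^2uu^T)$. Put $\varrho:=u^Tu'$. For small $t$, the one-sample likelihood ratios against $t=0$ have inner product
$$(1-t^4\varrho^2)^{-1/2}\,\mathbb E\exp\Big\{\frac{t^2(1+Y)^2\varrho}{1+t^2\varrho}\Big\}\le e^{Ct^2|\varrho|}.$$
Since $\sqrt p\,\varrho$ is sub-Gaussian, the choice $t^2=c\min(1,\sqrt p/n)$ makes the $\chi^2$ divergence for $n'$ labels at most $1/8$. Le Cam's inequality completes the proof. ∎
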